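# Attracting Ridges and the Sharp Rate Exponents of the Regularized Newton Method with Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the worst-case rate exponents of the regularized Newton method with correction, which handles nonconvexity by shifting the Hessian past its smallest eigenvalue. If the objective is bounded below and has a bounded continuous Hessian, the least gradient norm after $k$ iterations is $O(k^{-1/2})$. For each $\eta>0$ we construct one smooth function, with Lipschitz gradient and Hessian, on which it is at least $ck^{-1/2-\eta}$ from every starting point. If the iterates converge to a minimizer with smoothness order $q\in(2,4]$ and Łojasiewicz exponent $\theta\in(1-1/q,1)$, the objective gap is $O(k^{-1/\tau})$ up to a logarithmic factor, where $\tau=2(\theta-1+1/q)$. A second example attains this exponent from an open set of starting points. The lower bounds assume exact arithmetic and full steps. They allow any bounded number of corrections and any shifts above the method's safeguard; the first also assumes sufficient decrease.

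**Keywords:** regularized Newton method, nonconvex optimization, lower bound, negative curvature, Łojasiewicz inequality

## 1. Introduction

This paper concerns the speed of regularized Newton methods for the problem

$$\min_x f(x), \tag{1}$$

where $f$ is a $C^2$ function on a Euclidean space and need not be convex. We write $g=\nabla f$, $H=\nabla^2f$, $g_k=g(x_k)$ and $H_k=H(x_k)$, and we put

$$\Lambda_k=\max\{0,-\lambda_{\min}(H_k)\},\qquad \gamma_k=\min_{i\le k}\|g_i\|.$$

When $H_k$ is singular or indefinite, a classical remedy (Goldfeld, Quandt & Trotter, 1966) is to solve

$$(H_k+\mu_kI)d=-g_k,\qquad \mu_k>\Lambda_k. \tag{2}$$

Li, Fukushima, Qi and Yamashita (2004) tied $\mu_k$ to the gradient norm. Ueda and Yamashita (2010) proved $\gamma_k=O(k^{-1/2})$ for a nonconvex method of this kind. Wang and Qin (2015) took $\mu_k=\alpha_1\Lambda_k+\lambda_k\|g_k\|$ with $\alpha_1\ge1$ and added a correction step that reuses the matrix in (2). They proved that $\gamma_k\to0$, and that the convergence is cubic under a local error bound.

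Two questions remain. How fast does $\gamma_k$ tend to zero? And what is the local rate when the error bound is weakened to the Łojasiewicz inequality

$$\|g(x)\|\ge c\,(f(x)-f(x^*))^\theta\quad\text{near a local minimizer }x^*? \tag{3}$$

The error bound corresponds to $\theta=1/2$ (Rebjock & Boumal, 2023), while every analytic function satisfies (3) with some $\theta<1$ (Łojasiewicz, 1963).

Methods that can move along negative curvature provide the benchmark. For a Lipschitz Hessian, cubic regularization has $\gamma_k=O(k^{-2/3})$ (Nesterov & Polyak, 2006). Up to logarithms, so do regularized Newton methods supplemented by negative curvature steps (Gratton, Jerad & Toint, 2025; Zhou et al., 2025). Under (3) with $\theta>2/3$, cubic regularization has objective gap $O(k^{-2/(3\theta-2)})$ (Zhou, Wang & Liang, 2018). The corresponding bound for gradient descent is $O(k^{-1/(2\theta-1)})$ (Frankel, Garrigos & Peypouquet, 2015).

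The step (2) makes little progress when $\Lambda_k$ is large and $g_k$ is orthogonal to the lowest eigenvector, as in the hard case of Moré and Sorensen (1983). This looks exceptional, because the step amplifies any component along that eigenvector. Likewise, the slow examples of Cartis, Gould and Toint (2010, 2017) are built along the orbit of one starting point; see Toint (2024) for perturbations of such examples. One might therefore expect a random starting point to give a better rate. We show that it need not. Our results are as follows.

1. **Global rate.** For $f$ bounded below with bounded Hessian, the method of Wang and Qin has $\gamma_k=O(k^{-1/2})$. For each $\eta>0$ there is a $C^\infty$ function, bounded below and with bounded derivatives of each order $\ge2$, on which $\gamma_k\ge ck^{-1/2-\eta}$ from **every** starting point (Theorems 2.1 and 2.2).

2. **Local rate.** Let the iterates converge to a local minimizer near which $f$ has smoothness order $q\in(2,4]$ and satisfies (3) with $1-1/q<\theta<1$. Here $q=3$ means a Lipschitz Hessian and $q=4$ a Lipschitz third derivative. Put
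$$\tau=2(\theta-1+1/q). \tag{4}$$
The objective gap is $O((\ln k/k)^{1/\tau})$, and a one-line change of the method removes the logarithm. For each such $q$ and $\theta$ there is a function on which the gap is at least $ck^{-1/\tau}$ from an open set of starting points (Theorems 3.1 and 3.2).

The lower bounds cover all full-step methods with boundedly many corrections and shifts $\mu_k\ge\alpha_1\Lambda_k+m\gamma_k$, where $m>0$. The global one also uses a weak sufficient decrease condition. Three variables suffice when $\alpha_1>1$. For $\alpha_1=1$ the dimension is larger, but independent of $k$.

Both examples contain a ridge whose transverse coordinates take turns being unstable. Each coordinate contracts more while it waits than it expands during its turn. The ridge therefore attracts the iterates, although its negative curvature keeps the shift large. Du et al. (2017) used earlier contraction to delay gradient descent at a finite chain of saddle points, spending one dimension on each. Our ridge passes through no saddle point and reuses the same coordinates forever, in the spirit of alternating-gradient focusing (Courant, Livingston & Snyder, 1952). The local upper bound uses a rescaling of nonnegative functions that goes back to Fefferman and Phong (1978). For convex functions, the benefit of third-order smoothness to regularized Newton methods was shown by Doikov, Mishchenko and Nesterov (2024).

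Section 2 states the algorithm and treats the global rate. Section 3 treats the local rate, and Section 4 concludes.

## 2. The Algorithm and Its Global Rate

The letters $c$ and $C$ denote positive constants that are independent of $k$ and may change from line to line. For a positive definite matrix $M$, let $\|s\|_M=(s^TMs)^{1/2}$.

**Algorithm 2.1**

*Step 1.* Choose $x_0$, $\lambda_0>m>0$, $0<c_0\le c_1\le c_2<1$, $0<p_1<1<p_2$ and $\alpha_1\ge1$. Fix one of the rules

$$\text{(A)}\quad\nu_k=\lambda_k\|g_k\|,\qquad\qquad\text{(B)}\quad\nu_k=\lambda_k\gamma_k,$$

and set $k=0$.

*Step 2.* Stop if $g_k=0$.

*Step 3.* With $\mu_k=\alpha_1\Lambda_k+\nu_k$ and $M_k=H_k+\mu_kI$, compute

$$d_k=-M_k^{-1}g_k,\qquad y_k=x_k+d_k,\qquad \tilde d_k=-M_k^{-1}g(y_k).$$

*Step 4.* Compute $r_k=(f(x_k)-f(y_k+\tilde d_k))/\mathrm{Pred}_k$, where

$$\mathrm{Pred}_k=-g_k^Td_k-\tfrac12d_k^TH_kd_k-g(y_k)^T\tilde d_k-\tfrac12\tilde d_k^TH_k\tilde d_k.$$

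If $r_k\ge c_0$, accept $x_{k+1}=y_k+\tilde d_k$. Otherwise set $x_{k+1}=x_k$.

*Step 5.* Let $\lambda_{k+1}$ be $p_2\lambda_k$ if $r_k<c_1$, $\lambda_k$ if $c_1\le r_k\le c_2$, and $\max\{p_1\lambda_k,m\}$ if $r_k>c_2$. Increase $k$ and return to Step 2.

Rule (A) gives the method of Wang and Qin (2015) with zero tolerance, and rule (B) is our modification. We only consider runs that do not stop. Step 3 gives

$$\mathrm{Pred}_k=\tfrac12\big(\|d_k\|_{M_k}^2+\|\tilde d_k\|_{M_k}^2\big)+\tfrac12\mu_k\big(\|d_k\|^2+\|\tilde d_k\|^2\big). \tag{5}$$

If $S_k$ of the first $k$ steps are accepted, then $\lambda_k\ge\lambda_0p_1^{S_k}p_2^{k-S_k}$. Hence

$$k\le C\big(S_k+\ln(2+\lambda_k)\big). \tag{6}$$

**Assumption 2.1** The function $f$ is $C^2$ and bounded below, and $\|H(x)\|\le L$ for all $x$.

The upper bound follows from the usual counting argument.

**Theorem 2.1** Under Assumption 2.1, Algorithm 2.1 with either rule satisfies $\gamma_k=O(k^{-1/2})$.

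*Proof.* By Taylor's formula, the actual and predicted reductions differ by at most $L(\|d_k\|^2+\|\tilde d_k\|^2)$. Thus $|r_k-1|\le2L/\nu_k$ by (5), and $\lambda_k$ increases only if $\lambda_k\gamma_k\le\nu_k\le2L/(1-c_2)$. As $\gamma_k$ is nonincreasing, $\lambda_k\gamma_k\le C$ for all $k$. It follows that $\|M_k\|\le C\|g_k\|/\gamma_k$ and

$$\mathrm{Pred}_k\ge\|g_k\|^2/(2\|M_k\|)\ge c\gamma_k^2.$$

Since $f$ is bounded below, $S_k\le C\gamma_k^{-2}$. Now apply (6). □

The lower bounds hold for a larger class of methods.

**Definition 2.1** Let $J\ge1$, $\alpha_1\ge1$ and $m>0$. We call $\{x_k\}$ a *shifted Newton sequence* if every $g_k$ is nonzero and $x_{k+1}$ is obtained from $x_k$ by at most $J$ applications, possibly none, of the map

$$y\mapsto y-(H_k+\mu_kI)^{-1}g(y), \tag{7}$$

where

$$\mu_k\ge\alpha_1\Lambda_k+m\gamma_k. \tag{8}$$

It has *sufficient decrease* if, for some $c_3>0$ and all $k$,

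$$f(x_k)-f(x_{k+1})\ge c_3\gamma_k\|x_{k+1}-x_k\|^2. \tag{9}$$

The shifts may be random, or chosen with full knowledge of $f$. By (5), both versions of Algorithm 2.1 generate such sequences, with $J=2$ and $c_3=c_0m/4$.

### 2.1 Attracting Ridges

Write $x=(u,v)\in R\times R^n$ with $n\ge2$, and $x_k=(u_k,v^{(k)})$. Given $N\ne0$, put $\ell=-\operatorname{sgn}(N)\ln u$ for $u>0$, so that $u^N=e^{-|N|\ell}$. Functions of $u$ are also regarded as functions of $\ell$. For them, a prime denotes $d/du$ and a dot denotes $d/d\ell$. For $1\le i\le n$, let $D_i(\ell)$ be the distance from $\ell$ to $[(i-1)/n,i/n]+\mathbb Z$.

Let $P\ge1$ and $\kappa>0$. We say that $f$ has a *ridge with constants* $(N,P,\kappa)$ if there are smooth functions $a_1,\dots,a_n,b$ such that, with $\omega=u^{N-2}e^b$, the following hold for all large $\ell$.

(R1) $f(u,v)=u^N+\frac12\sum_ia_i(u)v_i^2$ whenever $\|v\|_\infty\le e^{-P\ell}$.

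(R2) $\kappa\ell\le b\le P\ell$, $|\dot b|\le P$, and $|a_i|+|a_i'|+|a_i''|\le e^{P\ell}$.

(R3) $a_i\ge-\omega$ always, and $a_i\ge e^{\kappa\ell}\omega$ if $D_i(\ell)\ge1/(4n)$.

(R4) $|\dot a_i|\le e^{b-\kappa\ell}(a_i+2\omega)$.

**Lemma 2.1** Let $f$ have a ridge with constants $(N,P,\kappa)$. Let $J\ge1$ and $\alpha_1\ge1$, and suppose that

$$\alpha_1>1\qquad\text{or}\qquad n\ge768JPe^{2P+2}/\kappa. \tag{10}$$

Then there is $\ell_*$ with the following property. For $0\le k<K$, let $x_{k+1}$ be obtained from $x_k$ by at most $J$ applications of (7), with

$$\mu_k\ge\max\{\alpha_1,1+e^{-P\ell_k}\}\,\omega(\ell_k). \tag{11}$$

If

$$\ell_0\ge\ell_*,\qquad\|v^{(0)}\|_\infty\le\exp\big(-\ell_0^2e^{b(\ell_0)}\big), \tag{12}$$

then

$$\ell_0\le\dots\le\ell_K,\qquad\|v^{(K)}\|_\infty\le\exp\big(-e^{b(\ell_K)}\big),\qquad\int_{\ell_0}^{\ell_K}e^b\,d\ell\le2J|N|K. \tag{13}$$

*Proof.* First consider one iteration, consisting of $j$ solves with $1\le j\le J$, from a point $x=(u,v)$ with $\|v\|_\infty\le\exp(-e^b)$. Functions without an argument are evaluated at this point. Write the shift as $\mu=z\omega$. All asymptotic estimates refer to $\ell\to\infty$ and are uniform in $v$ and $z$.

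A solve from an intermediate point $(\bar u,\bar v)$ in the region of (R1) has increments satisfying

$$\begin{aligned}(f_{uu}+\mu)\Delta u+\sum_ia_i'v_i\Delta v_i&=-N\bar u^{N-1}-\tfrac12\sum_ia_i'(\bar u)\bar v_i^2,\\ a_i'v_i\Delta u+(a_i+\mu)\Delta v_i&=-a_i(\bar u)\bar v_i.\end{aligned} \tag{14}$$

Assume inductively that $\bar u/u=1+O(e^{-b})$ and $\|\bar v\|_\infty\le e^{O(\ell)}\|v\|_\infty$. Then $(\bar u,\bar v)$ does lie in that region.

By (11) and (R3), $(a_i+\mu)^{-1}\le e^{O(\ell)}$. After $\Delta v$ is eliminated from the first equation, every coefficient containing $v$ or $\bar v$ is at most $e^{O(\ell)}\exp(-2e^b)$ in absolute value. This is smaller than any power of $e^{-\ell}$. Also $u^{N-2}\le e^{-b}\mu$. Therefore

$$\Delta u/u=-(1+o(1))Ne^{-b}/z. \tag{15}$$

Put $Q=e^{\kappa\ell/2}$. On an $\ell$-interval of length $O(e^{-b})$, both $b$ and $\ln\omega$ change by $o(1)$. So (R4) and Gronwall's inequality give

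$$|a_i(\bar u)-a_i|+|a_i'\Delta u|\le Ce^{-\kappa\ell}(a_i+2\omega)\le(a_i+2\omega)/Q.$$

The second equation of (14) now yields

$$|\bar v_i+\Delta v_i|\le\varrho_i\max\{|\bar v_i|,|v_i|\},\qquad\varrho_i=\frac{\mu+(a_i+2\omega)/Q}{\mu+a_i}. \tag{16}$$

The quotient $\varrho_i$ decreases as $a_i$ increases. Since $a_i\ge-\omega$,

$$\varrho_i\le\frac{z+1}{z-1}\le3e^{P\ell}.$$

This closes the induction over the solves.

Let $(u^+,v^+)$ be the resulting point and put $w=\ell e^b$. By (15),

$$\ell^+-\ell=(1+o(1))\frac{j|N|e^{-b}}z,\qquad\int_\ell^{\ell^+}w=(1+o(1))\frac{j|N|\ell}z. \tag{17}$$

Define $A_-=\kappa/(8J|N|)$ and $A_+=nA_-e^{-2P-2}/24$.

*Expansion.* Treating $z\le2$ and $z\ge2$ separately gives $\ln\frac{z+1}{z-1}\le3P\ell/z$. The second alternative in (10) says that $A_+\ge4P/|N|$. Under the first alternative we have instead

$$\ln\frac{z+1}{z-1}\le\frac{2\alpha_1}{(\alpha_1-1)z}=o(\ell/z).$$

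In either case, (16) and (17) imply

$$|v_i^+|\le|v_i|\exp\Big(A_+\int_\ell^{\ell^+}w\Big). \tag{18}$$

*Contraction.* If $D_i(\ell)\ge1/(4n)$, then $a_i\ge Q\omega$, so $\varrho_i\le(z+2)/(z+Q)<1$. Bernoulli's inequality gives $\varrho_i^{-(z+2)}\ge Q-1$, and hence $\ln\varrho_i\le-\kappa\ell/(7z)$. By (16) and (17),

$$|v_i^+|\le\varrho_i|v_i|\le|v_i|\exp\Big(-A_-\int_\ell^{\ell^+}w\Big). \tag{19}$$

*Balance.* Let $\psi_i$ equal $A_+$ where $D_i<1/(3n)$, and $-A_-$ elsewhere. For large $\ell$ we have $\ell^+-\ell<1/(12n)$. Thus (18) and (19) give, in all cases,

$$|v_i^+|\le|v_i|\exp\int_\ell^{\ell^+}\psi_iw. \tag{20}$$

The set $\{D_i<1/(3n)\}$ occupies length $5/(3n)\le5/6$ in each unit interval. Moreover, $\ln w$ has Lipschitz constant $P+1$. For all large $t$, therefore,

$$\int_{t-1}^t\psi_iw\le\Big(\frac{2A_+e^{P+1}}n-\frac{A_-e^{-P-1}}6\Big)w(t)=-\frac{A_-e^{-P-1}}{12}\,w(t). \tag{21}$$

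We now prove (13) by induction on $K$. The induction hypothesis lets us apply (17) and (20) to all $K$ iterations. The first and third assertions follow from (17). Furthermore,

$$|v_i^{(K)}|\le\exp\Big(-\ell_0w(\ell_0)+\int_{\ell_0}^{\ell_K}\psi_iw\Big).$$

Divide $[\ell_0,\ell_K]$ into unit intervals, starting from the right. The shorter interval left over contributes at most $A_+e^{P+1}w(\ell_0)\le\frac12\ell_0w(\ell_0)$. If there is a complete unit interval, (21) bounds the exponent by $-cw(\ell_K)$. If there is none, the exponent is at most $-\frac12\ell_0w(\ell_0)$. For large $\ell_*$, the relevant bound is at most $-e^{b(\ell_K)}$ in each case. □

### 2.2 Slow Convergence from Every Starting Point

Both examples use the following cutoff functions. Let $\chi:R\to[0,1]$ be smooth, even and nonincreasing on $[0,\infty)$, with $\chi=1$ on $[-1,1]$ and $\chi=0$ outside $(-2,2)$. Put

$$Z(t)=\int_0^ts\chi(s)\,ds.$$

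Then $0\le Z(t)\le\min\{t^2/2,2\}$, and $Z(t)=t^2/2$ for $|t|\le1$. Let $\xi_i(\ell)$ be smooth and 1-periodic with values in $[0,1]$, equal to 0 where $D_i\le1/(8n)$ and to 1 where $D_i\ge1/(4n)$. We shall use the inequality

$$|\dot\phi|^2\le2\phi\,\sup|\ddot\phi| \tag{22}$$

for nonnegative $\phi\in C^2(R)$ (Glaeser, 1963).

Fix $0<\sigma\le1/10$ and take $N=-\sigma$, so that $\ell=\ln u$. Choose the following smooth functions.

- The function $h$ has $h'<0$, is affine on $(-\infty,0]$, and equals $u^{-\sigma}$ for $u\ge1$.
- The function $\varphi$ has period $\ln(1+\sigma)$ and values in $[0.9,2-2\sigma]$. It equals $0.9$ near zero and $2-2\sigma$ on some interval.
- With $\Gamma_s=(1+\sigma)^s$ and a large integer $s_0$, the function $\vartheta(\ell)\in[0,1]$ equals 1 on $(-\infty,\Gamma_{s_0}]\cup\bigcup_{s\ge s_0}[\Gamma_s-3,\Gamma_s+3]$. It vanishes at distance at least 1 from this set, and each of its derivatives is bounded independently of $s_0$.

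For $u>1$, put

$$b=\ell\varphi(\ln\ell),\qquad\omega=u^{-\sigma-2}e^b,\qquad\pi_i=\vartheta+(1-\vartheta)\xi_i,\qquad a_i=\pi_i-(1-\pi_i)\omega.$$

Note that $\omega\le u^{-3\sigma}$. For $u\le1$, put $a_i=1$. Define

$$f(u,v)=h(u)+\tfrac12\|v\|^2+\sum_{i=1}^n(a_i(u)-1)Z(v_i). \tag{23}$$

The stretches where $\vartheta=1$ draw the iterates toward the axis. Between them, the negative curvature is raised slowly enough to keep the iterates there.

**Lemma 2.2** For large $s_0$, the function (23) has the following properties.

(a) It is $C^\infty$, its derivatives of each order $\ge2$ are bounded, and $f\ge\frac12\|v\|^2-4n$.

(b) It has a ridge whose constants depend only on $\sigma$ and $\varphi$.

(c) $\|g(u,v)\|\ge c\max\{1,u\}^{-1-\sigma}$ everywhere.

*Proof.* The derivatives of $b$ of each positive order in $\ell$ are bounded for $\ell\ge1$. Also $|a_i|\le1$ and $0\le Z\le2$. This gives (a).

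For (b), take $\kappa=\sigma$ and $P=2+\max|d\varphi/dt|$. Conditions (R1)–(R3) follow from the definitions. By (22),

$$|\dot a_i|\le C(\sqrt{\pi_i}+\omega), \tag{24}$$

with $C$ independent of $s_0$. Since $a_i+2\omega\ge\pi_i+\omega$, the right side is at most $C\omega^{-1/2}(a_i+2\omega)$. Now

$$\omega^{-1/2}e^{-b+\sigma\ell}=e^{(1+3\sigma/2)\ell-3b/2}\le e^{-\ell/5},$$

which proves (R4).

For $u\le e^{\Gamma_{s_0}}$, assertion (c) follows from $f_u=h'$. For larger $u$ we may assume $\|g\|\le1/u$. We have

$$f_{v_i}=\big(1-\chi(v_i)+a_i\chi(v_i)\big)v_i,$$

so $|v_i|\le2$ and $a_i|v_i|\le1/u$. As $\pi_i\le a_i+\omega$, we get $\pi_i|v_i|\le3u^{-3\sigma}$. By (24),

$$uf_u=-\sigma u^{-\sigma}+\sum_i\dot a_iZ(v_i)\le-\sigma u^{-\sigma}+Cu^{-3\sigma/2}.$$

For large $s_0$ this is at most $-\frac12\sigma u^{-\sigma}$. □

**Theorem 2.2** Let $\eta>0$ and $J\ge1$. There are $n$ and $f\in C^\infty(R^{n+1})$, bounded below and with bounded derivatives of each order $\ge2$, with the following property. For every $x_0$, $\alpha_1\ge1$ and $m>0$, every shifted Newton sequence with sufficient decrease satisfies

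$$\gamma_k\ge ck^{-1/2-\eta}\qquad(k\ge1).$$

The constant $c>0$ depends only on $f,x_0,J,\alpha_1,m$ and $c_3$. If only $\alpha_1>1$ is allowed, one function on $R^3$ serves for all $J$.

*Proof.* Choose $\sigma\le1/10$ with $(1+\sigma)^3/(2-2\sigma)\le1/2+\eta$. Choose $n$ to satisfy the second alternative in (10), or take $n=2$ for the last assertion. Let $f$ be (23).

By (9) and Lemma 2.2(a), $\|v^{(k)}\|\le C$. Let $s\ge s_0$ be large and put $U=e^{\Gamma_s}$. If $u_k<U$ for all $k$, the result follows from Lemma 2.2(c). Otherwise let $k_1$ and $k_2$ be the first indices with $u_k\ge e^{-2}U$ and $u_k\ge U$, respectively.

*Capture.* The constants in this part do not depend on $s$. For $k<k_2$ we have $\gamma_k\ge cU^{-1-\sigma}$, so (9) gives $\|x_{k+1}-x_k\|\le CU^{(1+\sigma)/2}$. Thus $u_{k_1}\le e^{-1}U$ if $s$ is large.

For $e^{-3}U\le u\le e^3U$, the function is $u^{-\sigma}+\frac12\|v\|^2$. For $k_1\le k<k_2$ we have $\mu_k\ge cU^{-1-\sigma}$. Each solve in these iterations therefore changes $u$ by an amount

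$$0<\Delta u\le\frac{CU^{-1-\sigma}}{\mu_k}\le\frac C{1+\mu_k},$$

and multiplies $v$ by

$$\frac{\mu_k}{1+\mu_k}\le e^{-1/(1+\mu_k)}\le e^{-c\Delta u}.$$

In particular, all intermediate points stay in this stretch. We conclude that

$$U\le u_{k_2}\le U+C,\qquad\|v^{(k_2)}\|\le Ce^{-cU}.$$

At this point $e^b=u^{0.9}$. So we can fix $s$ so large that $x_{k_2}$ satisfies (12).

*Trapping.* We verify (11) inductively for $k\ge k_2$. By Lemma 2.1 applied to the preceding iterations, $x_k$ lies inside the region of (R1), and $u_k=\max_{i\le k}u_i$. Hence

$$\gamma_k\ge cu_k^{-1-\sigma}. \tag{25}$$

If $\vartheta(\ell_k)=0$, some $\xi_i(\ell_k)$ vanishes, and $H_k$ has the diagonal entry $-\omega$. Then $\Lambda_k\ge\omega$, and (11) follows from (8), (25) and $P\ge2$. If $\vartheta(\ell_k)\ne0$, then $\omega=u_k^{-1.1-\sigma}$, and the term $m\gamma_k$ alone gives (11). In both cases we need only that $s$ is large.

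*Counting.* Lemma 2.1 now gives $\int_{\ell_{k_2}}^{\ell_k}e^b\,d\ell\le2J\sigma k$. When $\ell_k$ is large, the interval $[\ell_k/(1+\sigma)^2,\ell_k]$ lies in the range of integration and contains a unit interval on which $b=(2-2\sigma)\ell$. Thus

$$u_k^{(2-2\sigma)/(1+\sigma)^2}\le Ck.$$

Together with (25), this proves the theorem. □

**Remark 2.1** Cubic regularization has $\gamma_k=O(k^{-2/3})$ on the same function. For $\eta<1/6$, it is therefore asymptotically faster than every method covered by Theorem 2.2, from every starting point. The function (23) has no stationary point, as is necessary for a positive lower bound from every start. The next example has a minimizer.

## 3. Local Rate of Algorithm 2.1

For $2<q\le4$, let $r=\lceil q\rceil-1$. We write $f\in\mathcal C^q$ if $f$ is $C^r$ and its $r$-th derivative is Hölder continuous with exponent $q-r\in(0,1]$.

**Assumption 3.1**

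(a) The iterates of Algorithm 2.1 converge to a local minimizer $x^*$, which need not be isolated.

(b) $f\in\mathcal C^q$ near $x^*$, where $2<q\le4$.

(c) Inequality (3) holds with $1-1/q<\theta<1$.

Let $\tau$ be given by (4), and put

$$f^*=f(x^*),\qquad\delta_k=f(x_k)-f^*,\qquad\beta_k=\delta_k^{1-2/q}.$$

Since the run does not stop, $\delta_k>0$.

### 3.1 The Size of $\Lambda_k$ and the Upper Bound

**Lemma 3.1** Under Assumption 3.1 there are constants $C_0\ge2$ and $C_1$ with the following property. Let $x$ be close enough to $x^*$, and let $\delta>0$ be small enough, with $f(x)-f^*\le\delta$. Put $\beta=\delta^{1-2/q}$ and $B=H(x)+C_0\beta I$. Then:

(a) $H(x)\succeq-\frac12C_0\beta I$, so that $B\succeq\beta I$ and $-B\preceq H(x)\preceq B$;

(b) $g(x)^TB^{-1}g(x)\le C_1\delta$;

(c) for $\|s\|_B\le\sqrt\delta$,
$$\big\|B^{-1/2}(H(x+s)-H(x))B^{-1/2}\big\|\le C_1\big(\|s\|_B/\sqrt\delta\big)^{\min\{1,q-2\}}.$$

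*Proof.* Let $T$ be the third derivative of $f$ at $x$ if $q>3$, and zero otherwise. For some constant $L'$,

$$\|H(x+s)-H(x)-T[s]\|\le L'\|s\|^{q-2}. \tag{26}$$

The corresponding Taylor remainder for $f$ is at most $L'\|s\|^q$. For $\|s\|\le\delta^{1/q}$, the inequalities $f(x\pm s)\ge f^*$ therefore give

$$\big|g(x)^Ts+\tfrac16T[s,s,s]\big|\le(1+L')\delta+\tfrac12s^TH(x)s. \tag{27}$$

Taking $\|s\|=\delta^{1/q}$ proves (a) with $C_0=4(1+L')$. In particular,

$$\|s\|\le\delta^{1/q}\|s\|_B/\sqrt\delta.$$

For $\|s\|_B\le\sqrt\delta$, apply (27) to $s$ and to $s/2$. This gives $|g(x)^Ts|+|T[s,s,s]|\le C\delta$, which proves (b). By polarization it also gives

$$\|B^{-1/2}T[s]B^{-1/2}\|\le C\|s\|_B/\sqrt\delta.$$

The remainder in (26) contributes at most $L'\|s\|^{q-2}/\beta\le L'(\|s\|_B/\sqrt\delta)^{q-2}$, and (c) follows. □

**Lemma 3.2** Under Assumption 3.1 there is $K_0$ such that, for all large $k$:

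(a) if $\nu_k\ge K_0\beta_k$, then $r_k>c_2$;

(b) $\mathrm{Pred}_k\ge c\,\delta_k^{1+\tau}/(1+\nu_k/\beta_k)$.

*Proof.* We drop the index $k$ and put $B=H+C_0\beta I$.

(a) Let $R\ge\max\{1,16C_1\}$ and $K_0=C_0R^{1-2/q}$. If $\nu\ge K_0\beta$, then

$$M\succeq H+C_0(R\delta)^{1-2/q}I\succeq B,\qquad M\succeq\tfrac12\mu I.$$

Hence $\|d\|_M^2=g^TM^{-1}g\le C_1\delta$. Apply Lemma 3.1(c) with $R\delta$ in place of $\delta$. For a sufficiently large fixed $R$, it gives

$$\big\|M^{-1/2}(H(x+s)-H)M^{-1/2}\big\|\le\tfrac12(1-c_2)\quad\text{for }\|s\|_M\le4\sqrt{C_1\delta}. \tag{28}$$

Since $g(y)=-\mu d+\int_0^1(H(x+td)-H)d\,dt$, we obtain $\|\tilde d\|_M\le3\|d\|_M$. So (28) holds along both steps. The actual and predicted reductions then differ by at most $\frac14(1-c_2)(\|d\|_M^2+\|\tilde d\|_M^2)$, and (5) proves (a).

(b) Put $t=(g^TB^{-1}g)^{1/2}$. We claim that $t^2\ge c\delta^{1+\tau}$. Fix $\epsilon\in(0,1/2]$ so small that the bound in Lemma 3.1(c) is at most $1/2$ on $E=\{s:\|s\|_B\le\epsilon\sqrt\delta\}$. The claim is clear if $4t\ge\epsilon\sqrt\delta$, so assume the opposite.

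On $E$, the function $F(s)=f(x+s)+\frac12C_0\beta\|s\|^2$ satisfies

$$F(s)-F(0)\ge-t\|s\|_B+\tfrac14\|s\|_B^2.$$

Its minimizer $s$ over $E$ thus has $\|s\|_B\le4t$ and is an interior point. Consequently

$$\|g(x+s)\|=C_0\beta\|s\|\le4C_0\sqrt\beta\,t.$$

On $x+E$ the Hessian of $f$ is at least $-\frac32B$, so

$$f(x+s)-f^*\ge\delta-t\|s\|_B-\tfrac34\|s\|_B^2\ge\delta-16t^2\ge\delta/2.$$

Inequality (3) at $x+s$ gives $t^2\ge c\delta^{2\theta}/\beta=c\delta^{1+\tau}$, as claimed.

Finally, $M\preceq(1+\mu/\beta)B$ and $\mu\le\alpha_1C_0\beta+\nu$. Assertion (b) follows from $\mathrm{Pred}\ge\frac12g^TM^{-1}g$. □

**Theorem 3.1** Under Assumption 3.1, Algorithm 2.1 satisfies

$$\delta_k=O\big((\ln k/k)^{1/\tau}\big)\ \text{ with rule (A)},\qquad\delta_k=O(k^{-1/\tau})\ \text{ with rule (B)}.$$

*Proof.* We disregard finitely many initial iterations. By Lemma 3.2(a), $\lambda_k$ increases only when $\nu_k<K_0\beta_k$. Thus $\lambda_k\gamma_k\le C$. Since $\gamma_k\ge c\delta_k$ by (3),

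$$m\le\lambda_k\le C/\delta_k. \tag{29}$$

Lemma 3.1(b) and $q\le4$ give $\|g_k\|\le C\sqrt{\delta_k}\le C\beta_k$. Choose $K_1\ge p_2K_0$ such that $p_1K_1\beta_k\ge m\|g_k\|$. Each iteration $i$ is of one of three types.

- *Overdamped:* $\nu_i>K_1\beta_i$. The step is accepted and $\lambda_{i+1}=p_1\lambda_i$.
- *Productive:* $\nu_i\le K_1\beta_i$ and the step is accepted. By Lemma 3.2(b), $\delta_{i+1}\le\delta_i-c\delta_i^{1+\tau}$, so $\delta_{i+1}^{-\tau}\ge\delta_i^{-\tau}+c\tau$.
- *Rejected:* here $\nu_{i+1}=p_2\nu_i<K_1\beta_{i+1}$, so the next iteration is not overdamped.

At most $C\delta_k^{-\tau}$ iterations before $k$ are productive. A block without productive iterations consists of a run of overdamped iterations followed by a run of rejected ones. By (29), each run has length at most $C\ln(1/\delta_k)$. Hence $k\le C\delta_k^{-\tau}\ln(1/\delta_k)$, which gives the bound for rule (A).

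With rule (B), we also have $\nu_{i+1}/\nu_i\le\lambda_{i+1}/\lambda_i$. If iteration $i$ is productive and $i+1,\dots,j$ are overdamped, then

$$K_1\beta_j<\nu_j\le p_1^{j-i-1}p_2K_1\beta_i.$$

Thus $j-i\le C+C\ln(\beta_i/\beta_j)$. Summing over these runs and adding the initial one gives $S_k\le C\delta_k^{-\tau}+C\ln(1/\delta_k)$. By (6) and (29), $k\le C\delta_k^{-\tau}$. □

### 3.2 Sharpness of the Local Exponent

Fix $2<q\le4$ and $1-1/q<\theta<1$. Put

$$N=\frac1{1-\theta},\qquad p=\frac Nq>1,\qquad\kappa=\frac{(q-2)(p-1)}4,\qquad\ell=-\ln|u|.$$

Let $\zeta_i(\ell)$ be smooth and 1-periodic with values in $[0,1]$, equal to 1 where $D_i=0$ and to 0 where $D_i\ge1/(8n)$. Then $\zeta_i\xi_i=0$. For a small $\varepsilon\in(0,1)$, define

$$\omega=\varepsilon|u|^{N-2p},\qquad S=|u|^{N-2p-\kappa},\qquad a_i=S\xi_i-\omega\zeta_i,\qquad F_i=|v_i|^q\big(1-\chi(v_i/|u|^p)\big).$$

Near the origin, set

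$$f(u,v)=|u|^N+\sum_{i=1}^n\big(F_i+a_iu^2Z(v_i/u)\big), \tag{30}$$

with $f(0,v)=\sum_i|v_i|^q$.

**Lemma 3.3** For small $\varepsilon$, the function (30) has the following properties near the origin.

(a) $f\in\mathcal C^q$, $f\ge\frac12|u|^N$, and $f$ vanishes only at the origin.

(b) $f$ has a ridge with constants $(N,N+1,\kappa)$.

(c) $\|g\|\ge|u|^{N-1}$ and $\|g\|\ge cf^\theta$.

*Proof.* (a) We use a standard criterion. Let $\rho$ be the distance to a hyperplane. Suppose a function vanishes on the hyperplane, is smooth off it, and has $j$-th derivatives $O(\rho^{q-j})$ for $0\le j\le\lceil q\rceil$. Then it belongs to $\mathcal C^q$. Indeed, use the mean value theorem when $\|x-y\|\le\rho(x)/2$, and the size bounds otherwise.

Since $S\le|u|^{q-2}$, the criterion applies to $|u|^N$ and to $a_iu^2Z(v_i/u)$, with $\rho=|u|$. It applies to $F_i$ with $\rho=|v_i|$, because the cutoff varies only where $|u|^p\le|v_i|\le2|u|^p$, and there each differentiation costs at most a factor $C/|v_i|$.

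The $i$-th summand in (30) is at least $-2\varepsilon|u|^N$ if $|v_i|\le2|u|^p$. Otherwise $\omega\le|v_i|^{q-2}$, and the summand is at least $\frac12|v_i|^q$. Taking $4n\varepsilon\le1$ proves (a).

(b) Here $b=(2p-2)\ell+\ln\varepsilon$, and (R1)–(R3) follow from the definitions. Since $2\kappa<2p-2$, for large $\ell$ we have

$$|\dot a_i|\le CS=C\varepsilon^{-1}e^{\kappa\ell}\omega\le e^{b-\kappa\ell}\omega.$$

This gives (R4).

(c) By symmetry and continuity we may take $u>0$. Near the origin $\|g\|\le1$. If $|v_i|\ge2u^p$, then $|f_{v_i}|\ge|v_i|^{q-1}$. As $p/(N-1)\le1/(q-1)$, we have in all cases

$$|v_i|\le2\max\{u,\|g\|^{1/(N-1)}\}^p. \tag{31}$$

Suppose that $\|g\|<u^{N-1}$. Then $|v_i|\le2u^p\le u$, and

$$v_if_{v_i}=v_i\partial_{v_i}F_i+S\xi_iv_i^2-\omega\zeta_iv_i^2.$$

The first two terms on the right are nonnegative, and $\xi_i\zeta_i=0$. Hence

$$v_i\partial_{v_i}F_i\le2u^{N+p-1}+4\varepsilon u^N,\qquad S\xi_iv_i^2\le2u^{N+p-1}. \tag{32}$$

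By (22), $|\dot a_i|\le C(S\sqrt{\xi_i}+\omega)$ with $C$ independent of $\varepsilon$. By (32),

$$S\sqrt{\xi_i}\,v_i^2=(Sv_i^2)^{1/2}(S\xi_iv_i^2)^{1/2}\le3u^{N+(p-1-\kappa)/2}=o(u^N).$$

Also $u\partial_uF_i=NF_i-pv_i\partial_{v_i}F_i$. Combining these facts gives

$$uf_u=Nu^N+\sum_i\big(u\partial_uF_i-\tfrac12\dot a_iv_i^2\big)\ge(N-C\varepsilon-o(1))u^N.$$

Since $N>2$, this contradicts $\|g\|<u^{N-1}$ when $\varepsilon$ and $u$ are small. Thus $\|g\|\ge u^{N-1}$.

It follows from this and (31) that $u^N$ and $|v_i|^q$ are at most $C\|g\|^{N/(N-1)}$. It remains to bound $a_iu^2Z(v_i/u)$ when $a_i\ge0$. If $|v_i|\le u$, this term equals $\frac12a_iv_i^2\le v_if_{v_i}\le u\|g\|$. If $|v_i|>u$, it is at most $2u^q\le2|v_i|^q$. Therefore $f\le C\|g\|^{N/(N-1)}=C\|g\|^{1/\theta}$. □

**Theorem 3.2** Let $2<q\le4$, $1-1/q<\theta<1$ and $J\ge1$. There are $n$ and $f\in\mathcal C^q(R^{n+1})$ such that $f$ satisfies Assumption 2.1, has its unique global minimum $f(0)=0$, satisfies (3) at the origin, and has the following property.

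For every $\alpha_1\ge1$ and $m>0$ there is an open set $\Omega$, with $0\in\overline\Omega$, such that every shifted Newton sequence with $x_0\in\Omega$ satisfies

$$f(x_k)\ge ck^{-1/\tau}\qquad(k\ge1),$$

where $c>0$ may depend on $x_0$. If only $\alpha_1>1$ is allowed, one function on $R^3$ serves for all $J$. For $J\ge2$, Algorithm 2.1 converges to the origin from every point of $\Omega$, so the upper bounds of Theorem 3.1 hold for the same runs.

*Proof.* Choose $n$ according to (10) with $P=N+1$, taking $n=2$ in the case $\alpha_1>1$. Then choose $\varepsilon$ as in Lemma 3.3. Extend (30) to the whole space as

$$\chi(\|x\|/\rho)f(x)+\big(1-\chi(\|x\|/\rho)\big)\|x\|^2,$$

with $\rho$ small. By Lemma 3.3, the extension has the stated regularity and minimum and satisfies (3). For a small $u_*>0$, put

$$\Omega=\{(u,v):0<u<u_*,\ \|v\|_\infty<\exp(-\ell^2e^b)\}.$$

We verify (11) by induction. If (13) holds up to $k$, then $u_0\ge\dots\ge u_k>0$, and Lemma 3.3(c) gives $\gamma_k\ge u_k^{N-1}$. Some $D_i(\ell_k)$ vanishes, so $H_k$ has the diagonal entry $-\omega$. Thus

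$$\mu_k\ge\alpha_1\omega+mu_k^{N-1},$$

which implies (11) if $u_*$ is small.

Lemma 2.1 therefore applies for all $k$. Its integral bound gives

$$u_k^{-(2p-2)}\le u_0^{-(2p-2)}+Ck.$$

Since $f(x_k)\ge\frac12u_k^N$ and $(2p-2)/N=\tau$, the lower bound follows.

For Algorithm 2.1, Theorem 2.1 gives $\gamma_k\to0$. Hence $u_k\to0$, and $v^{(k)}\to0$ by (13). □

**Remark 3.1** The set $\Omega$ is thin, but it can be enlarged by scaling, as in Du et al. (2017). For $R\ge1$, the substitution $x\mapsto(x-a)/R$ turns a shifted Newton sequence for $R^2f((x-a)/R)$ into one for $f$ with the same parameters. So, for any bounded set, some dilated and translated copy of $f$ gives the lower bound from every point of that set.

**Remark 3.2** Smoothness beyond $q=4$ does not improve the worst-case exponent when $N=1/(1-\theta)$ is an even integer at least 6. The polynomial

$$f=u^N-u^{N/2}v^2+v^4$$

satisfies $f\ge\frac12(u^N+v^4)$ and $f=uf_u/N+vf_v/4$. These two relations give (3). The axis $v=0$ is invariant, and for $u_k>0$ it has $\Lambda_k=2u_k^{N/2}$. For small $u_0>0$, each solve therefore decreases $u$ by at most $\frac N2u_k^{N/2-1}$. Hence $f(x_k)\ge ck^{-2/(4\theta-3)}$. This argument covers only starting points on the axis.

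## 4. Concluding Remarks

We have found the sharp global exponent $1/2$ of the regularized Newton method with correction. We have also found its sharp local exponent $1/\tau$ for $2<q\le4$ and $1-1/q<\theta<1$. For a Lipschitz Hessian, the local exponent is $3/(2(3\theta-2))$, three quarters of the exponent known for cubic regularization. For a Lipschitz third derivative it rises to $2/(4\theta-3)$, which exceeds that exponent. Within Definition 2.1, with sufficient decrease in the global case, neither of our exponents can be raised by another shift rule, by boundedly many further corrections, or by a random starting point from a bounded set.

The examples keep the transverse coordinates exponentially small, so they rely on exact arithmetic. They do not cover damped steps, injected noise or explicit negative curvature steps. We do not know whether the logarithm is necessary for rule (A), or whether the local lower bound can hold from an open set for an analytic function.
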